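\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}

\title{A Universal Uncertainty Principle for the Multipliers\\ of Noisy Rhythms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find how precisely a multiplier of a noisy rhythm can be estimated from $n$ cycles when no parametric model is available. A multiplier is a simple eigenvalue $\lambda$ of the Markov operator that carries observables once around the cycle. We place no restriction on the dimension, the nonlinearity, the amplitude or law of the noise, or the number of observations per cycle. Let $\kappa$ be the condition number of $\lambda$ and $\tau$ the correlation time in cycles. The least value of $n$ times the mean squared error, over all systems and all estimators, is
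\begin{enumerate}
\item[(a)] exactly $|\lambda|^2(1-|\lambda|)(1-|\lambda|/3)$ when $\kappa=1$, as it is for reversible returns;
\item[(b)] within a factor of four of $|\lambda|^2\log(1/|\lambda|)/\log(4\kappa/|\lambda|)$ for every $\kappa$, so that no positive bound in terms of $\lambda$ alone exists; and
\item[(c)] never less than $|\lambda|^2/(100\tau)$.
\end{enumerate}
The lower bounds also hold for continuously observed stochastic differential equations with known additive noise, and such equations come arbitrarily close to the extremal systems.
\end{abstract}

\section{Introduction}

A rhythm such as a gait is commonly modeled by an equation
\begin{align}\label{eq:sde}
\mathrm{d}x=f\,\mathrm{d}t+g\,\mathrm{d}w,
\end{align}
and its stability is summarized by a multiplier $\lambda$ estimated from a recording \cite{ah,gj}. Javeed \cite{j} studied a planar periodic orbit under small Gaussian noise, linearized about the orbit. For unbiased estimates $T$ based on $n$ cycles, he obtained the uncertainty principle
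\begin{align}\label{eq:j}
\var(T)\ \geq\ \frac{1-\lambda^2}{n}\int_0^1\frac{\mathrm{d}s}{\phi(s)^2\int_s^{s+1}\phi(t)^{-2}\,\mathrm{d}t}
\ =\ \frac{2\lambda^2\log(1/|\lambda|)}{n}.
\end{align}
Here the period is $1$ and $\phi$ is the Floquet solution, so $\phi(t+1)=\lambda\phi(t)$. The equality is not in \cite{j}, but it is quickly checked: the inner integral $I(s)$ satisfies $I'=(\lambda^{-2}-1)\phi^{-2}$ and $I(1)=\lambda^{-2}I(0)$.

Thus the orbit, the noise amplitude and the sampling rate all drop out, and only $\lambda$ and $n$ remain. Javeed suggested that his principle extends to higher dimensions and to other kinds of noise. The form of \eqref{eq:j} invites a much broader question:
\begin{quote}
\textit{Is there a limit on the precision of multiplier estimates that binds every noisy rhythm, however far it is from linear and Gaussian? If so, what is the best such limit?}
\end{quote}

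When the noise is not small, we take the multipliers to be the eigenvalues of the return operator, which maps an observable to its expected value one cycle later \cite{bb}. They govern the decay of correlations from cycle to cycle. If the return map is linear with additive centered noise, its Floquet multipliers are among these eigenvalues, with linear eigenfunctions.

The answer is that a universal limit exists, but it is not \eqref{eq:j}, and it cannot depend on $\lambda$ alone. For a perfectly conditioned multiplier, the optimal bound is $|\lambda|^2(1-|\lambda|)(1-|\lambda|/3)/n$, which is less than a third of \eqref{eq:j}. An ill-conditioned multiplier can be \emph{easier} to estimate, by an arbitrarily large factor. However, that factor is at most of the order of the logarithm of the condition number, and the variance never falls below $|\lambda|^2/(100\,n\tau)$. Theorem~\ref{thm:up} gives the lower bounds and Theorem~\ref{thm:sharp} shows that they are sharp.

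Earlier work treats a particular model, a particular estimator or a worst case. Costa et al.\ \cite{costa} study Cram\'er-Rao (CR) bounds for the stability of multivariate Ornstein-Uhlenbeck processes. Hinrichs and Pande \cite{hp} and Webber et al.\ \cite{webber} compute the sampling error of eigenvalues of empirical transition operators. Hsu et al.\ \cite{hsu} exhibit reversible chains whose spectral gap is hard to estimate. We show instead that no system is easy. The CR calculation in Section~\ref{sec:cr} is standard (cf.\ \cite{gw}); our contribution is to minimize the resulting variance over all dynamics. To do so, we adapt Burkholder's method of biconvex functions \cite{burk} to a pair of martingales that run in opposite directions of time, a device familiar from Lyons and Zheng \cite{lz}.

\section{Derivation of the Uncertainty Principle}\label{sec:d}

We record the state at $p$ sections per cycle. A \emph{section model} consists of standard Borel spaces $S_j$ and Markov kernels $P_j$ from $S_{j-1}$ to $S_j$, with indices modulo $p$, together with an invariant law $\pi$ of the return operator $K=P_1\cdots P_p$. The data are $X_0,\dots,X_{np}$, with $X_0\sim\pi$. We let $K$ act on complex $L^2(\pi)$, with norm $\|\cdot\|$, and we assume that $1$ is an isolated, algebraically simple eigenvalue. A \emph{multiplier} is an isolated, algebraically simple eigenvalue $\lambda$ with $0<|\lambda|<1$. Throughout,
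\[
a=|\lambda|,\qquad \ell=\log(1/a),\qquad \gamma(a)=(1-a)(1-a/3).
\]

The transpose of $K$ is $K'\psi(x)=\E[\psi(X_0)\mid X_p=x]$. Choose eigenfunctions with
\[
Kv=\lambda v,\qquad K'u=\lambda u,\qquad \int uv\,\mathrm{d}\pi=1 .
\]
The \emph{condition number} of $\lambda$ is $\kappa=\|u\|\,\|v\|\geq1$. It equals $1$ if $K$ is normal, and in particular if the returns are reversible, as they are in the model of \cite{j}. The \emph{correlation time} $\tau$ is the least $k$ such that $\|K^k\psi\|\leq\|\psi\|/4$ for all $\psi$ of mean zero, with $\tau=\infty$ if there is no such $k$.

An estimator that presupposes no parametric model must also work for nearby kernels
\[
\big(1+h_j(x,y)\big)P_j(x,\mathrm{d}y),\qquad \int h_j(x,y)P_j(x,\mathrm{d}y)=0,\qquad |h|:=\max_j\sup|h_j|\ \text{ small}.
\]
We keep $X_0\sim\pi$, and write $\E_h$ and $\lambda_h$ for the perturbed expectation and multiplier. The quantity we bound is the local minimax risk
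\[
R=\lim_{C\to\infty}\ \liminf_{n\to\infty}\ \inf_T\ \sup_{|h|\leq C/\sqrt n}\ n\,\E_h|T-\lambda_h|^2,
\]
where $T$ ranges over all estimators, biased or not. We call $T$ \emph{locally unbiased} if $\E_hT=\lambda_h$ to first order at $h=0$ in every direction. For complex $T$, $\var(T)$ means $\E|T-\E T|^2$.

The derivation has four steps. We first bound $R$ below by a quantity $W$ built from two martingales. Next we show that every function with a certain convexity property gives a lower bound on $W$. We then choose three such functions. Last, we let $p\to\infty$ to treat \eqref{eq:sde}.

\subsection{The CR Bound for a Return Operator}\label{sec:cr}

For $0\leq j\leq kp$, define
\[
u_j=\E[u(X_0)\mid X_j],\qquad v_j=\lambda^{-k}\,\E[v(X_{kp})\mid X_j].
\]
The definition of $v_j$ does not depend on $k$. By the Markov property,
\begin{align}\label{eq:mart}
u_j=\E[u_{j-1}\mid X_j],\quad v_{j-1}=\E[v_j\mid X_{j-1}],\quad u_{kp}=\lambda^ku(X_{kp}),\quad v_{kp}=\lambda^{-k}v(X_{kp}).
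\end{align}
So $v_j$ is a martingale forward in time and $u_j$ is a martingale backward in time. Put
\[
s_j=u_{j-1}(v_j-v_{j-1}),\qquad W=\sum_{j=1}^p\E|s_j|^2\in[0,\infty].
\]
Each $s_j$ is a function of $(X_{j-1},X_j)$, this function depends only on $j$ modulo $p$, and $\E[s_j\mid X_{j-1}]=0$.

\begin{lemma}\label{lem:cr}
We have $R\geq a^2W$, with equality if the $s_j$ are bounded. Moreover, $n\var(T)\geq a^2W$ for every $n$ and every locally unbiased $T$.
\end{lemma}

\begin{proof}
The perturbation changes each $P_j$ by at most $|h|$ in $L^2$ operator norm. Analytic perturbation theory \cite{kato} therefore gives
\begin{align}\label{eq:pert}
\lambda_h=\lambda+\sum_{j=1}^p\E[u(X_0)h_jv(X_p)]+O(|h|^2)=\lambda+\lambda\sum_{j=1}^p\E[s_jh_j]+O(|h|^2),
\end{align}
where $h_j$ stands for $h_j(X_{j-1},X_j)$.

We also need an averaging fact. Since $I-K$ is invertible on functions of mean zero, the $n$-cycle average of a function of $(X_{j-1},X_j)$ bounded by $1$ has variance $O(1/n)$, uniformly in the function. If $|h|\leq C/\sqrt n$, the likelihood ratio has second moment at most $(1+C^2/n)^{np}\leq e^{pC^2}$. By Cauchy-Schwarz, such averages therefore converge to their unperturbed means in mean square under $\E_h$ as well, uniformly in the function and in $h$.

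Let $\zeta_j$ be $s_j\mathbf 1\{|s_j|\leq M\}$ minus its conditional mean given $X_{j-1}$. Take $h_j=\re(\bar\theta\zeta_j)$ with $\theta\in\mathbb C=\mathbb R^2$, and regard $\Psi(\theta)=\lambda_h/\lambda$ as a map of the plane. By \eqref{eq:pert},
\[
\operatorname{div}\Psi(0)=\re\sum_{j=1}^p\E[s_j\bar\zeta_j]=\sum_{j=1}^p\E\big[|s_j|^2;\,|s_j|\leq M\big]=:W_M .
\]
The Fisher information $I_n(\theta)$ satisfies $\operatorname{tr}I_n(0)=n\sum_{j=1}^p\E|\zeta_j|^2\leq nW_M$. For locally unbiased $T$, the CR inequality gives $\var(T/\lambda)\geq(\operatorname{div}\Psi(0))^2/\operatorname{tr}I_n(0)\geq W_M/n$.

For arbitrary $T$ we use the van Trees inequality \cite{gl}: for a smooth, compactly supported prior density $\varpi$,
\[
\int\E_\theta|T/\lambda-\Psi(\theta)|^2\,\varpi\ \geq\ \frac{(\int\operatorname{div}\Psi\,\varpi)^2}{\int\operatorname{tr}I_n\,\varpi+\int|\nabla\varpi|^2/\varpi}.
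\]
Rescale a fixed prior to a disc of radius proportional to $C/\sqrt n$. The last integral is then $O(n/C^2)$, and the averaging fact gives $\operatorname{tr}I_n(\theta)\leq nW_M+o(n)$ on the disc. Hence $R\geq a^2W_M$. Both lower bounds follow as $M\to\infty$.

If the $s_j$ are bounded, take $T=\lambda+(\lambda/n)\sum_{j=1}^{np}s_j$. Under $\E_h$, the sum is a martingale of variance $nW+o(n)$ plus $\sum_{j=1}^{np}\E[s_jh_j\mid X_{j-1}]$. By the averaging fact, the latter equals $n\sum_{j=1}^p\E[s_jh_j]+o(\sqrt n)$ in mean square. Comparison with \eqref{eq:pert} gives $n\E_h|T-\lambda_h|^2\to a^2W$ uniformly.
\end{proof}

When the $S_j$ are finite, the estimator need not know the unperturbed model. By \eqref{eq:pert}, the corresponding eigenvalue of the product of the empirical transition matrices is $\lambda+(\lambda/n)\sum_js_j+o_P(n^{-1/2})$. Its asymptotic variance is thus $a^2W/n$.

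\subsection{A Convexity Inequality}

We may assume from now on that $W<\infty$. Put $m_j=u_jv_j$, so that $m_{kp}=(uv)(X_{kp})$. Conditioning on $X_{j-1}$ and then on $X_j$ gives two expressions for the same moment:
\begin{align}\label{eq:mom}
\E|m_{j-1}|^2+\E|s_j|^2=\E|u_{j-1}v_j|^2=\E|m_j|^2+\E\big[|v_j|^2|u_j-u_{j-1}|^2\big].
\end{align}

These moments are finite. Indeed, for $j\leq N=kp$ the Markov property gives $\E[u_{j-1}v_j\mid X_N]=\E[m_j\mid X_N]$. Hence $\E[\sum_{j\leq N}s_j\mid X_N]=m_N-\E[m_0\mid X_N]$, and since the $s_j$ are orthogonal,
\begin{align}\label{eq:tilt}
\|(I-K'^{\,k})(uv)\|^2\leq kW .
\end{align}
Take $k=1$. As $I-K'$ is invertible on mean-zero functions in $L^2$, the function $uv$ is the sum of an $L^2$ function and an integrable invariant function. The latter is constant by ergodicity. So $uv\in L^2$, and \eqref{eq:mom} is finite for all $j$ by induction.

Call a function $\Phi(x,y)$ of $x,y\geq0$ \emph{admissible} if $|\Phi|\leq C(1+x^2)(1+y^2)$ and
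\begin{itemize}
\item $\Phi$ is convex and nondecreasing in $x$, and
\item $x^2y^2-\Phi$ is convex and nondecreasing in $y$.
\end{itemize}

\begin{lemma}\label{lem:convex}
If $\Phi$ is admissible, then for every $k\geq1$,
\[
kW\geq\int\Big[\Phi\big(a^k|u|,\,a^{-k}|v|\big)-\Phi\big(|u|,|v|\big)\Big]\,\mathrm{d}\pi .
\]
\end{lemma}

\begin{proof}
For complex $\xi,\eta$, put $\varphi(\xi,\eta)=\Phi(|\xi|,|\eta|)$. Then $\varphi$ is convex in $\xi$, and $|\xi\eta|^2-\varphi$ is convex in $\eta$. Jensen's inequality given $X_j$ yields $\E\varphi(u_j,v_j)\leq\E\varphi(u_{j-1},v_j)$. Jensen's inequality given $X_{j-1}$ yields
\begin{align}\label{eq:step}
\E[\varphi(u_{j-1},v_j)\mid X_{j-1}]\leq\varphi(u_{j-1},v_{j-1})+\E\big[|s_j|^2\mid X_{j-1}\big].
\end{align}
Hence $\E\varphi(u_j,v_j)-\E\varphi(u_{j-1},v_{j-1})\leq\E|s_j|^2$. Sum over $j\leq kp$ and use \eqref{eq:mart}.
\end{proof}

The right-hand side no longer involves the sections or the dynamics between them. This is the reason that a universal bound exists.

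\subsection{Three Choices of Test Function}

\begin{lemma}\label{lem:normal}
If $\kappa=1$, then $W\geq\gamma(a)$.
\end{lemma}

\begin{proof}
Normalize $\|u\|=\|v\|=1$. Equality in Cauchy-Schwarz forces $|u|=|v|$. Let
\[
\Phi(x,y)=x^2y^2-2\int_0^{\min(y,1)}(y-t)(x-at)^2\,\mathrm{d}t .
\]
This is a quadratic in $x$ with leading coefficient $(y-1)_+^2$ and nonnegative linear coefficient. The function $x^2y^2-\Phi$ has zero $y$-derivative at $y=0$ and nonnegative second $y$-derivative. So $\Phi$ is admissible. Replacing the upper limit of the integral by $1$ gives
\[
\tilde\Phi(x,y)=x^2(y-1)^2+ax\left(2y-\tfrac43\right)-a^2\left(\tfrac23y-\tfrac12\right),
\]
and $\Phi\leq\tilde\Phi$, with equality for $y\geq1$.

Set $F(y)=\Phi(ay,y/a)-\Phi(y,y)$. We claim that $F(y)\geq\gamma(a)(2y^2-1)$ for all $y\geq0$. For $y\geq a$,
\begin{align*}
F(y)\geq\tilde\Phi(ay,y/a)-\tilde\Phi(y,y)&=(1-a)\left[2y^3-(1+a)y^2+\tfrac23ay\right]\\
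&=\gamma(a)(2y^2-1)+(1-a)(y-1)^2\left(2y+1-\tfrac a3\right),
\end{align*}
and the last term is nonnegative. For $y\leq a$ we have $F(y)=(y/a)^4F(a)$, because $\Phi$ is homogeneous of degree four where its second argument is at most $1$. Since $(2y^2-1)/y^4$ increases on $(0,1]$, the claim at $y=a$ implies the claim for $y\leq a$. Lemma~\ref{lem:convex} with $k=1$ now gives $W\geq\int F(|v|)\,\mathrm{d}\pi\geq\gamma(a)$.
\end{proof}

\begin{lemma}\label{lem:kappa}
If $\kappa a^k<1$, then $kW\geq\big(1-\sqrt{\kappa a^k}\big)^2$.
\end{lemma}

\begin{proof}
Normalize $\|u\|=\|v\|=\sqrt\kappa$, and put $b=a^k$, $\eta=\sqrt{\kappa b}$ and $r=1/(2\sqrt b)$. The function $\Phi=x^2(y-r)_+^2$ is admissible. With $z=(|v|-br)_+$ and $d=(1-b)r$, Lemma~\ref{lem:convex} reads
\[
kW\geq\int|u|^2G\,\mathrm{d}\pi,\qquad G=z^2-(z-d)_+^2 .
\]
We have $z^2\leq G\,(1+z/(2d))$. This is clear for $z\leq d$, and for $t=z/d>1$ it says $t^2\leq t^2+\frac32t-1$. By Cauchy-Schwarz,
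\[
\Big(\int|u|z\,\mathrm{d}\pi\Big)^2\leq kW\int\Big(1+\frac z{2d}\Big)\mathrm{d}\pi\leq kW\Big(1+\frac\eta{1-b}\Big)\leq\frac{kW}{1-\eta},
\]
where the last step uses $b\leq\eta^2\leq\eta$. On the other hand, $\int|u|z\,\mathrm{d}\pi\geq1-br\sqrt\kappa=1-\eta/2$, and $(1-\eta/2)^2\geq1-\eta$.
\end{proof}

The third bound does not mention the eigenfunctions. For it we repeat the proof of Lemma~\ref{lem:convex} while keeping track of where the path started.

\begin{lemma}\label{lem:tau}
If $\tau<\infty$, then $\tau W\geq1/100$.
\end{lemma}

\begin{proof}
Put $N=\tau p$ and $z=\sqrt{\tau W}$. Since $v$ has mean zero, $a^\tau\leq1/4$. By \eqref{eq:tilt}, $\|uv-1\|\leq\frac43z$. Let $r$ be a median of $|v|$ under $\pi$, and consider the events
\[
B=\{|v(X_0)|\leq r\},\qquad A=\{|v(X_N)|\geq r\}.
\]
Each has probability at least $1/2$, and the correlation of their indicators is at most $1/4$ in modulus. So $q=\Prob(A\cap B)\geq\frac14-\frac1{16}=\frac3{16}$.

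For $t\geq 0$, let $H(t)=t^2-(t-\frac14)_+^2$. This function is convex, with $H'(0)=0$, $0\leq H'\leq\frac12$ and $H(t)\geq\frac t2-\frac1{16}$. The function $\Phi=H(x(y-r)_+)$ is admissible, because
\[
x^2y^2-\Phi=x^2\big[y^2-(y-r)_+^2\big]+\big(x(y-r)_+-\tfrac14\big)_+^2 .
\]
Define $\varphi$ as before, and put $\varphi_j=\varphi(u_j,v_j)$ and $\beta_j=\Prob(B\mid X_j)$. Then $\beta_j=\E[\beta_{j-1}\mid X_j]$ and $\beta_0\varphi_0=0$.

Let $D_j\in\mathbb R^2$ be the gradient of $\varphi(\cdot,v_j)$ at $u_j$. It is a function of $X_j$ with $|D_j|\leq|v_j|/2$, and convexity gives
\[
\varphi_j\leq\varphi(u_{j-1},v_j)+D_j\cdot(u_j-u_{j-1}).
\]
Multiply by $\beta_{j-1}\in[0,1]$ and take expectations. Using $\E[\beta_{j-1}\varphi_j]=\E[\beta_j\varphi_j]$, the identity $\E[\beta_jD_j\cdot(u_j-u_{j-1})]=0$, and \eqref{eq:step}, we obtain
\[
\E[\beta_j\varphi_j]\leq\E[\beta_{j-1}\varphi_{j-1}]+\E|s_j|^2+\tfrac12\E\big[|\beta_j-\beta_{j-1}|\,|v_j|\,|u_j-u_{j-1}|\big].
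\]
Now $\sum_{j\leq N}\E|\beta_j-\beta_{j-1}|^2=\E\beta_0^2-\E\beta_N^2\leq\frac14$. Summing \eqref{eq:mom} and using $\E|m_N|^2=\E|m_0|^2$ gives $\sum_{j\leq N}\E[|v_j|^2|u_j-u_{j-1}|^2]=z^2$. By Cauchy-Schwarz,
\[
\E[\mathbf 1_B\varphi_N]=\E[\beta_N\varphi_N]\leq z^2+z/4 .
\]

On $A$ we have $|u_N|(|v_N|-r)_+\geq(1-a^\tau)|m_N|\geq\frac34|m_N|$, and so $\varphi_N\geq\frac5{16}-\frac38|m_N-1|$. Since $\varphi_N\geq0$ everywhere,
\[
\tfrac5{16}q-\tfrac12\sqrt q\,z\leq z^2+z/4 .
\]
If $z\leq1/10$, the left side is at least $\frac{15}{256}-\frac{\sqrt3}{80}>0.036$ and the right side is at most $0.035$. Hence $z>1/10$.
\end{proof}

\subsection{Continuum Limit}

A \emph{diffusion model} is equation \eqref{eq:sde} on a flat torus of any dimension, where $f(t,x)$ is smooth and $1$-periodic in $t$, $w$ is a standard Wiener process, and $g>0$ is known. The whole path on $[0,n]$ is observed. The return operator $K$ is the time-one transition operator, which has a smooth positive kernel, and $\pi,\lambda,u,v,\kappa,\tau$ are defined as before. In the definition of $R$ we now perturb only the drift, replacing $f$ by $f+gh$ with $h$ smooth and periodic. Lemma~\ref{lem:cr} concerns other perturbations and less data, so we must check that it persists.

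Define $u_t$ and $v_t$ as before, now for real $t$. They are smooth functions of $(t,x_t)$. Writing $v_t=V(t,x_t)$, we have $\mathrm{d}v_t=g\nabla V\cdot\mathrm{d}w$. Put
\[
s_t=g\,u_t\nabla V(t,x_t),\qquad W_\infty=\int_0^1\E|s_t|^2\,\mathrm{d}t .
\]
The vector $s_t$ is a smooth function of $(t,x_t)$ that is periodic in $t$. The transition operators satisfy the parabolic estimate $\|\nabla P_{s,t}\psi\|_\infty\leq C(t-s)^{-1/2}\|\psi\|_\infty$ for $0<t-s\leq1$. So the Duhamel series for the perturbed return operator converges on continuous functions, and
\[
\lambda_h=\lambda+\lambda\int_0^1\E[s_t\cdot h(t,x_t)]\,\mathrm{d}t+O(|h|^2).
\]
By Girsanov's theorem, the score in direction $h$ is $\int_0^nh\cdot\mathrm{d}w$, and the likelihood ratio has second moment at most $e^{n|h|^2}$. The proof of Lemma~\ref{lem:cr} therefore applies with integrals in place of sums, with $\zeta=s$, and with
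\[
T=\lambda+\frac{\lambda}{ng}\int_0^ns_t\cdot(\mathrm{d}x-f\,\mathrm{d}t).
\]
It gives $R=a^2W_\infty$, and $n\var(T)\geq a^2W_\infty$ for locally unbiased estimators.

Sampling at the times $j/p$ produces a section model with the same $\lambda$, $\kappa$ and $\tau$. By It\^o's isometry, its value of $W$ is
\[
W_p=\sum_{j=1}^p\int_{(j-1)/p}^{j/p}g^2\,\E\big[|u_{(j-1)/p}|^2\,|\nabla V(t,x_t)|^2\big]\,\mathrm{d}t .
\]
Since $u_t=\E[u_{(j-1)/p}\mid x_t]$ on the $j$th interval, Jensen's inequality and continuity give
\begin{align}\label{eq:lim}
W_\infty\leq W_p,\qquad \lim_{p\to\infty}W_p=W_\infty .
\end{align}
Lemmas~\ref{lem:normal}--\ref{lem:tau} thus hold for $W_\infty$. Finally, take $k=\lceil\log(4\kappa)/\ell\rceil$ in Lemma~\ref{lem:kappa}. Then $\kappa a^k\leq1/4$ and $k\leq\log(4\kappa/a)/\ell$. We have proved the uncertainty principle.

\begin{theorem}\label{thm:up}
Every multiplier $\lambda$ of every section model or diffusion model satisfies
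\begin{align}\label{eq:up}
\boxed{\ \frac R{|\lambda|^2}\ \geq\ \max\left\{\frac{\log(1/|\lambda|)}{4\log(4\kappa/|\lambda|)},\ \frac1{100\,\tau}\right\}.\ }
\end{align}
If $\kappa=1$, then also
\begin{align}\label{eq:up1}
\boxed{\ \frac R{|\lambda|^2}\ \geq\ (1-|\lambda|)\Big(1-\frac{|\lambda|}3\Big).\ }
\end{align}
For every $n$, the same bounds hold with $n\var(T)$ in place of $R$ when $T$ is locally unbiased.
\end{theorem}

\section{Validation by Extremal Systems}

We test Theorem~\ref{thm:up} against explicit systems. Let $R_*(a,\kappa)$ be the infimum of $R$ over all section models and all multipliers with modulus $a$ and condition number at most $\kappa$.

\begin{theorem}\label{thm:sharp}
Let $0<a<1$ and $\kappa\geq1$.
\begin{enumerate}
\item[(i)] $R_*(a,1)=a^2\gamma(a)$.
\item[(ii)] We have
\[
\frac14\cdot\frac{a^2\ell}{\log(4\kappa/a)}\ \leq\ R_*(a,\kappa)\ \leq\ 4\cdot\frac{a^2\ell}{\log(4\kappa/a)},
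\]
and $R_*(a,\kappa)\sim a^2\ell/\log\kappa$ as $\kappa\to\infty$.
\item[(iii)] The number $1/100$ in \eqref{eq:up} cannot be replaced by $1$.
\item[(iv)] The upper bounds come from finite models whose return operators have no eigenvalues besides $1$, $a$ and $0$. Given such a model, $\varepsilon>0$, and any sufficiently small $g$, there is a diffusion model on the two-dimensional unit torus, with noise amplitude $g$ and divergence-free drift, for which the multiplier and its condition number are within $\varepsilon$ of those of the finite model, $R$ is larger by at most $\varepsilon$, and the remaining eigenvalues other than $1$ have modulus below $\varepsilon$.
\end{enumerate}
\end{theorem}

In particular, $R$ can be arbitrarily small at any prescribed value of the \emph{dominant} multiplier. Table~\ref{tbl} compares the bounds at the multipliers of the van der Pol and Lorenz orbits used in \cite{j}.

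\begin{table}[h]
\centering\small
\caption{Root mean squared errors for $n=100$, evaluated from the formulas. The last column is the limiting value for the systems of Section~\ref{sec:counter} with $J=10$.}\label{tbl}
\begin{tabular}{c|ccc}
$|\lambda|$ & linear Gaussian bound \eqref{eq:j} & optimal bound \eqref{eq:up1} & ill-conditioned example\\
\hline
0.3854 & 0.0532 & 0.0282 & 0.0122\\
0.6162 & 0.0606 & 0.0340 & 0.0194\\
0.0026 & 0.00090 & 0.00026 & 0.00008
\end{tabular}
\end{table}

\subsection{Randomizing a Sign}

A \emph{block with correlation} $b\in(0,1]$ is a finite Markov chain $Z_0,\dots,Z_N$ with time-dependent kernels, in which $Z_0=\sigma$ is a uniform sign, $Z_N=\sigma'$ is a sign, and $\E[\sigma'\mid\sigma]=b\sigma$. With $Y_t=\E[\sigma'\mid Z_t]$, we define its \emph{cost} to be
\[
b^{-2}\sum_{t=1}^N\E\Big[\E[\sigma\mid Z_{t-1}]^2\,(Y_t-Y_{t-1})^2\Big].
\]
Repeating the block gives a section model with reversible returns, multiplier $b$ (if $b<1$), and $W$ equal to the cost.

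A block of one step costs $b^{-2}-1$, which is huge for small $b$. We do far better by letting the sign diffuse along a ladder of intermediate states, so that paths from both signs inform us about each rung. Cheng and Weare \cite{cw} use similar pooling to explain why rare-event probabilities can be estimated from few transitions.

\begin{lemma}\label{lem:block}
For all $b\in(0,1]$ and $\varepsilon>0$, some block with correlation $b$ costs at most $\gamma(b)+\varepsilon$.
\end{lemma}

\begin{proof}
For $b=1$, do nothing. For $b<1$, take a finite grid in $[-1,1]$ that contains $\pm1$ and $\pm b$, and consider the nearest-neighbor martingale walk on it, absorbed at $\pm1$. The block holds $\sigma$ in a waiting state until an independent time that is uniform on $\{1,\dots,L\}$, when it moves to the grid point $b\sigma$. It then follows the walk until time $2L$, and takes one last mean-preserving step to $\pm1$. Thus $Y_t=b\sigma$ while waiting, and $Y_t$ is the position on the grid afterwards. Waiting and release cost nothing, and the cost of the last step tends to zero as $L\to\infty$.

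Fix an interior grid point $y$. Let $p_i$ be the probability that the walk is at $y$ after $i$ steps, and let $\bar p_i$ be the expectation of $\sigma$ on that event (not normalized by its probability). Put $G=\sum_ip_i\in(0,\infty)$ and $\bar G=\sum_i\bar p_i$. Then
\[
c_t:=\Prob(Z_t=y)=\frac1L\sum_{i=t-L}^{t-1}p_i,\qquad \bar c_t:=\E[\sigma;Z_t=y]=\frac1L\sum_{i=t-L}^{t-1}\bar p_i,
\]
where terms with $i<0$ vanish. If $d_\pm$ are the distances from $y$ to its neighbors, a step from $y$ has variance $d_-d_+$. So $y$ contributes $b^{-2}d_-d_+\sum_t\bar c_t^{\,2}/c_t$ to the cost.

For $\sqrt L\leq t\leq L$, we have $Lc_t\to G$ and $L\bar c_t\to\bar G$ uniformly. The other times contribute $o(1)$, because $\bar c_t^{\,2}/c_t\leq c_t$ and $\sum_tc_t\leq G$. Hence $\sum_t\bar c_t^{\,2}/c_t\to\bar G^2/G$.

The distance from the walk to $y$ has zero drift except at $y$, where its drift is $d_-d_+/\Delta_y$ with $\Delta_y=(d_-+d_+)/2$. Let $[y]_b$ be the point of $[-b,b]$ nearest to $y$, and let $\sigma'$ now denote the point at which the walk is absorbed. Summing the drift gives
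\begin{align*}
G\,d_-d_+/\Delta_y&=\E\big[|\sigma'-y|-|b\sigma-y|\big]=1-\max(|y|,b),\\
\bar G\,d_-d_+/\Delta_y&=\E\big[\sigma\big(|\sigma'-y|-|b\sigma-y|\big)\big]=[y]_b-by .
\end{align*}
As $L\to\infty$, the cost therefore tends to a Riemann sum, with weights $\Delta_y$, for
\[
\frac1{b^2}\int_{-1}^1\frac{([y]_b-by)^2}{1-\max(|y|,b)}\,\mathrm{d}y=\tfrac23b(1-b)+(1-b)^2=\gamma(b).
\]
The integrand is continuous, so it remains only to refine the grid.
\end{proof}

Together with Lemma~\ref{lem:cr} and \eqref{eq:up1}, this proves (i). It also proves (iii), since for $a\leq1/4$ the repeated block has $\tau=1$, while $\gamma(a)<1$.

\subsection{Postponing the Randomization}\label{sec:counter}

A block costs at most about $1$, however small $b$ is. It therefore pays to save up $J$ cycles of decay and to carry them out in a single block. A periodic counter would do this, but it would add eigenvalues of modulus one. We use instead the winning-streak chain \cite{lp}, which has no eigenvalues besides $1$ and $0$.

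Fix $J\geq1$, a multiple $M$ of $J$, and $q\in(0,1)$. A counter $c\in\{0,\dots,M\}$ moves to $c'=0$ with probability $q$, and otherwise to $c'=\min(c+1,M)$. Its transition matrix $Q$ has stationary probabilities $q(1-q)^c$ for $c<M$ and $(1-q)^M$ for $c=M$. The rows of $Q^M$ are identical, so $1$ is a simple eigenvalue of $Q$ and all the others are $0$. Let $e(c)\in\{0,\dots,J-1\}$ be the residue of $c$ modulo $J$.

The state on Section $0$ is a pair $(c,\sigma)$ with $\sigma=\pm1$, and a cycle has three stages. We first draw $c'$ and record $(c,c')$ in the state. We then apply to $\sigma$ a block from Lemma~\ref{lem:block} with correlation
\[
b=a^{1+e(c)-e(c')}\in\{1,a,\dots,a^J\},
\]
padding the blocks to a common length. Last, we forget $c$. Under $\pi$, the counter is stationary and $\sigma$ is an independent uniform sign.

On functions of $c$ alone, $K$ acts as $Q$. On the complementary space,
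\[
K\big[\sigma a^{e(c)}\psi(c)\big]=a\cdot\sigma a^{e(c)}(Q\psi)(c).
\]
Hence the eigenvalues of $K$ are $1$, $a$ and $0$, and the first two are simple. The eigenfunctions for $a$ are $v=\sigma a^{e(c)}$ and $u=\sigma a^{-e(c)}$, so the condition number is at most $a^{-(J-1)}$.

During the block, $v_j=a^{e(c')-1}Y_t$ and $u_j=a^{-e(c)}\E[\sigma\mid Z_t]$. The first and last stages leave $v_j$ unchanged. It follows that $W$ is the expected cost of the block that is used.

Now let $q\to0$ and $qM\to\infty$. The probability of a reset or of $c=M$ tends to zero. Outside those events, $b=1$ unless $e(c)=J-1$, in which case $b=a^J$. This case has limiting probability $1/J$. Since $\varepsilon$ in Lemma~\ref{lem:block} is arbitrary, Lemma~\ref{lem:cr} gives
\[
R_*\big(a,a^{-(J-1)}\big)\leq a^2\,\gamma(a^J)/J .
\]

For given $\kappa$, choose $J=1+\lfloor\log\kappa/\ell\rfloor$. Since $\gamma(a^J)\leq\min(1,J\ell)$,
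\[
R_*(a,\kappa)\leq a^2\min(1/J,\ell)\leq\frac{a^2\ell}{\max(\log\kappa,\ell,1)}\leq\frac{4a^2\ell}{\log(4\kappa/a)} .
\]
The lower bound in (ii) is \eqref{eq:up}. For the asymptotic statement, Lemma~\ref{lem:kappa} with $k=\lceil(1+\varepsilon)\log\kappa/\ell\rceil$ gives
\[
R_*(a,\kappa)\geq\frac{a^2\ell\,(1-\kappa^{-\varepsilon/2})^2}{(1+\varepsilon)\log\kappa+\ell}.
\]
Letting $\kappa\to\infty$ and then $\varepsilon\to0$ completes the proof of (ii).

\subsection{Realization by a Vector Field}

We now prove (iv), using a theorem of Brenier and Gangbo \cite{bg}. It states that every probability measure on $[0,1]^2\times[0,1]^2$ with uniform marginals is a weak limit of laws of $(x,\chi_i(x))$, where $x$ is uniform and each $\chi_i$ is the time-one map of a smooth, divergence-free, time-dependent vector field with compact support in the open square. After a change of time, we may assume that each field vanishes near times $0$ and $1$.

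Let $\pi_j$ be the law of $X_j$ in the finite model, and discard states of probability zero. For each $j$ modulo $p$, divide the torus into strips of areas $\pi_j(y)$, $y\in S_j$. Let $\hat P_j$ be the integral operator whose kernel equals $P_j(x,y)/\pi_j(y)$ on strip $x$ times strip $y$. It is doubly stochastic and has finite rank. The product $\hat P_1\cdots\hat P_p$ has the same nonzero spectrum as $K$, with eigenfunctions that are constant on strips and the same values of $\kappa$ and $W$. By \cite{bg}, $\hat P_j$ is a limit in the weak operator topology of $L^2$ of operators $U_i\psi=\psi\circ\chi_i$.

During the $j$th of $p$ equal time intervals, we set $f=0$ except in a central window of length $\eta$. In that window we run the field for $\chi_i$, sped up by the factor $1/\eta$. The transition operator over the interval is $G_\eta U_{i,\eta}G_\eta$, where $G_\eta=\exp\big(\frac14g^2(p^{-1}-\eta)\nabla^2\big)$ and $U_{i,\eta}$ is the transition operator over the window. All these operators are contractions on $L^2$, since $f$ is divergence-free. We take three limits in turn.
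\begin{itemize}
\item As $\eta\to0$, the noise during the window vanishes, so $U_{i,\eta}\to U_i$ strongly. Also $G_\eta\to G_0$ in norm, and $G_0$ is compact. Hence $G_\eta U_{i,\eta}G_\eta\to G_0U_iG_0$ in norm.
\item As $i\to\infty$, compactness of $G_0$ turns weak convergence into $G_0U_iG_0\to G_0\hat P_jG_0$ in norm.
\item As $g\to0$, $G_0\to I$ strongly, so $G_0\hat P_jG_0\to\hat P_j$ in norm because $\hat P_j$ has finite rank.
\end{itemize}
For any tolerance and all small enough $g$, we can therefore choose $f$ so that each of the $p$ transition operators is within that tolerance of $\hat P_j$ in $L^2$ operator norm.

These operators and their transposes are contractions on $L^\infty$. By Riesz-Thorin interpolation, they are also close in $L^4$ operator norm. As the tolerance tends to zero, perturbation theory \cite{kato} gives the claims about the spectrum. It also gives convergence in $L^4$ of suitably normalized $u$ and $v$, and hence of all $u_j$ and $v_j$, viewed as functions on the torus. In particular, $\kappa$ converges. By \eqref{eq:mom},
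\[
\E|s_j|^2=\int|u_{j-1}|^2\,P_j|v_j|^2\,\mathrm{d}x-\int|u_{j-1}v_{j-1}|^2\,\mathrm{d}x,
\]
where $P_j$ is now the transition operator of the diffusion over the $j$th interval. So $W_p$ converges to the $W$ of the finite model. Since $R=|\lambda|^2W_\infty\leq|\lambda|^2W_p$ by \eqref{eq:lim}, this proves (iv) and completes the proof of Theorem~\ref{thm:sharp}.\qed

\section{Concluding Remarks}

Theorems~\ref{thm:up} and \ref{thm:sharp} answer the question in the introduction:
\begin{quote}
\textit{For every noisy rhythm, the number of cycles limits the precision of a multiplier. The best limit depends on the multiplier and on the logarithm of its condition number, and on nothing else about the system.}
\end{quote}
We close with some comments on scope.
\begin{itemize}
\item The principle applies to the autonomous form of \eqref{eq:sde} on a torus, at any noise amplitude. Let $\mu$ be a simple eigenvalue of the generator with $\nu=-\re\mu>0$, for instance the stochastic Floquet exponent of \cite{plt}. Any small $\Delta$ can serve as the period, with multiplier $e^{\mu\Delta}$, and the perturbation $s=gu\nabla v$ used in the proof is autonomous. The CR bound for $\mu$ from a record of unit length is $\mathcal V=g^2\int|u|^2|\nabla v|^2\,\mathrm{d}\pi=W_\infty/\Delta$. Letting $\Delta\to0$ in Theorem~\ref{thm:up} gives
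\[
\mathcal V\geq\frac{\nu}{4\log4\kappa},\qquad \mathcal V\geq\frac1{100\,t_*},\qquad\text{and}\qquad \mathcal V\geq\frac{2\nu}3\ \text{ if }\kappa=1,
\]
where $t_*$ is the correlation time in continuous time.

\item For a gradient drift, $u=v$ when $v$ is real and $\|v\|=1$. Stationarity of $\E v^4$ then gives $\mathcal V=\frac23\nu\int v^4\,\mathrm{d}\pi$. This explains the constant $2$ in \eqref{eq:j}: it is the universal constant $2/3$ times the Gaussian kurtosis $3$.

\item Guckenheimer and Javeed \cite{gj} argue that heavy-tailed excitations help an organism estimate its stability. Theorem~\ref{thm:up} caps the benefit of any noise law for an observer without a parametric model. An observer who knows more, such as the exact law of a jump noise, may do better.

\item Our multipliers belong to the noisy system, and the drift in Theorem~\ref{thm:sharp}(iv) depends on $g$. Those examples therefore do not contradict \eqref{eq:j} for a fixed orbit as $g\to0$.

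\item We have not determined $R_*(a,\kappa)$ exactly for $1<\kappa<\infty$, nor the best constant in the bound involving $\tau$, which lies between $1/100$ and $1$.
\end{itemize}

\end{document}
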